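# THE CHURN LAW: PROSPECTIVE DISCOVERY IN TEMPORAL GRAPHS WITHOUT AN OPPORTUNITY LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pattern nominated by a temporal graph model can be verified with false discovery rate (FDR) control when the null probability of each interaction is known. Observational streams rarely supply these probabilities. We determine how much valid evidence remains when each of $n$ destinations has an unknown popularity and the exposure mechanism is unknown and adaptive. The answer is governed by churn. If a destination's $k$th exposure is its last with probability $\rho$, that exposure helps to detect an enrichment $\theta$ essentially when $\theta\gtrsim\rho/\sqrt k$. For every exposure design with independent destinations, the optimal log evidence is $\theta^2$ times the number of such exposures, up to constants and a $\sqrt{\log n}$ factor in the threshold. The converse is exact: enrichment below the threshold produces the same data distribution as a mixture of null laws. The positive result is an explicit e-process that is valid under every exposure mechanism. In three families of designs we remove the logarithmic gap. With power-law lifetimes of tail exponent $\zeta>1$, the detection boundary is $n^{-3/(2\zeta+4)}$. With constant churn, effects of size $T^{-1/2}$ can be tested with oracle efficiency from $T$ exposures if and only if $T\gg n^{3/2}$. With Poisson exposures, we obtain the exact limiting efficiency.

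## 1 INTRODUCTION

Temporal graph models propose which sources will favor which destinations. Verifying a proposal requires a reference for what would have happened without any special affinity. GraphBet (Anonymous, 2026) calls this reference the opportunity law. Given that law, it converts later events into anytime-valid, FDR-controlled discoveries. Its Wikipedia study shows how much depends on the law: a fitted activity reference is wrong by a factor above 100 in its worst stratum, and allowing for this error removes almost every discovery. We ask what can be discovered when the law is not available.

Suppose a model predicts that certain readers are unusually likely to click on certain pages. Every page has an unknown click probability, and an unknown recommender decides who sees it. A natural remedy is to bet on a click when a nominated reader sees the page and to place the opposite bet at the next exposure. The page's popularity then cancels. The next exposure may never occur, however, and the recommender may retire pages in response to their outcomes. The open bet must then be settled against an estimate of popularity.

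Each unit staked earns about $\theta$, the size of the enrichment. It is left open with the *churn probability* $\rho$, and after $k$ exposures the estimate has error about $1/\sqrt k$. This suggests the threshold

$$\theta\asymp\rho/\sqrt k .$$

We prove that this threshold is attainable, up to a logarithmic factor, and that no valid procedure can improve on it. The converse also covers fixed-sample tests that use the complete record.

Our contributions are as follows.

- We construct an e-process that needs no reference probabilities, assignment probabilities, or attrition model. It supports retained FDR-controlled discoveries over adaptively registered candidates.
- We prove an exact masking theorem. Enrichment at all exposures below the churn threshold can be reproduced by null laws with zero statistical distance, however many destinations are observed.
- We combine these results into a finite-sample characterization of optimal evidence that applies to each exposure design separately.
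- We derive sharp consequences for power-law lifetimes, constant churn, and Poisson exposures. Unknown opportunities can change the polynomial rate of detection.

## 2 RELATED WORK

**Prospective graph discovery.** We take the two-stage filtration, candidate registration, and retained-discovery argument from GraphBet. Its guarantees require a known opportunity law or a known pointwise bound on its error. We treat the opportunity probabilities as free parameters whose number may be proportional to the length of the stream.

**Fixed effects with feedback.** Our null is that of Mantel & Haenszel (1959) under an unrestricted adaptive design, so it contains incidental parameters (Neyman & Scott, 1948). Cancelling a fixed effect against later outcomes is the idea behind forward orthogonal deviations (Arellano & Bover, 1995). The closest work is Bonhomme et al. (2023), on balanced binary panels with unrestricted feedback. They show that a logit coefficient is not point-identified although its sign is, and they describe the identified set by a linear program. Our converse explicitly solves a feasibility problem of that kind and gives a level of churn at which even the sign is lost. Bonhomme et al. (2025) characterize feedback-robust moments for a fixed panel length. Czarnowske & Stammann (2026) study asymptotic bias corrections in unbalanced panels. Worst-case bounds for missing outcomes have width $\rho$ (Manski, 1989). Here the persistence of popularity reduces the relevant scale to $\rho/\sqrt k$.

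**Adaptive data and sequential evidence.** The worst adaptive design inflates the error of one regression coefficient by the square root of the dimension (Khamaru et al., 2021; Lin et al., 2023). Better guarantees hold when feedback is restricted (Lin et al., 2023; Mikusheva & Sølvsten, 2023). We require validity under all designs and optimize power under the one that occurs. Our stakes resemble the online decorrelating weights of Deshpande et al. (2018). Universal inference (Wasserman et al., 2020) is valid here but pays to fit every popularity. Turner & Grünwald (2023) construct stratified e-values from blocks of prespecified composition. Our optimality criterion is that of Grünwald et al. (2024). The proofs also use maximization over a confidence set (Berger & Boos, 1994), the confidence radius of Audibert & Bubeck (2009), and splitting of posterior beliefs (Aumann & Maschler, 1995).

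## 3 PROBLEM SETUP

**Exposures and the null.** Let $\mathcal F_{t-1}\subseteq\mathcal H_t\subseteq\mathcal F_t$ be the graph-wide information before event $t$, after its context, and after its outcome. For a registered candidate, the context determines whether the event is an *exposure*. An exposure has a timestamp, an opportunity state $O_t\in\{1,\dots,n\}$, and a nomination indicator $Z_t\in\{0,1\}$, all $\mathcal H_t$-measurable. Its outcome is $Y_t\in\{0,1\}$. The null class $\mathcal P_0$ consists of all laws such that, for some $p\in[0,1]^n$,

$$\mathbb P(Y_t=1\mid\mathcal H_t)=p_{O_t}\quad\text{at every exposure}.\tag{1}$$

Contexts, timestamps, and the disappearance of states are unrestricted. They may depend on the past and on $p$.

In the reader–page example, the state is the displayed page. More generally, it can be any label that determines the candidate's reference probability, such as the current risk set.

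**Unknown node effects in a choice model.** Suppose destination $V_t=v$ is chosen from a risk set with probability proportional to $\omega_v a_t(v)$, where the weights $a_t(v)>0$ are known and $\omega_v>0$ is unknown. Predictably select two eligible destinations $v,v'$. If $V_t\in\{v,v'\}$, retain the event with probability $\min\{a_t(v),a_t(v')\}/a_t(V_t)$, and otherwise discard it. Given retention, $V_t=v$ has probability $\omega_v/(\omega_v+\omega_{v'})$. After the retention indicator is added to $\mathcal H_t$, (1) holds with state $(v,v')$. Our validity results therefore cover GraphBet's choice model with unknown node effects. Our optimality results concern (1).

**Alternatives.** An *exposure design* gives each state $v$ a random sequence of times $\tau_{v,1}<\dots<\tau_{v,N_v}$. These sequences are independent across states and otherwise arbitrary, with $T=\sum_v\mathbb E N_v<\infty$. Ties across states are ordered by label. The churn probability at exposure $(v,k)$ is

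$$\rho_{v,k}=\mathbb P(N_v=k\mid N_v\ge k,\ \tau_{v,1},\dots,\tau_{v,k}).$$

The indicators $Z_{v,k}$ are i.i.d. $\mathrm{Ber}(a)$ with $a\in(0,1)$, independently of the times. Given times and indicators, the outcomes are independent with

$$\mathbb P(Y_{v,k}=1\mid Z_{v,k})=p_v+\theta(Z_{v,k}-a)s(p_v),\qquad s(p)=p(1-p),\tag{2}$$

where $0<\theta\le1/4$. To first order, $\theta$ is the log odds ratio associated with nomination.

Let $Q_\theta$ be the resulting law when the $p_v$ are i.i.d. from a fixed distribution $\pi$, independently of times and indicators. We assume that $\operatorname{logit}p$ has density $e^{-U}$, with $U\in C^2(\mathbb R)$ and $U''\le\Lambda$ for some $\Lambda>0$. Every beta and logit-normal distribution qualifies. These assumptions are used only to evaluate power.

**Optimal evidence.** Define

$$\mathcal G(\theta)=\sup_E\ \mathbb E_{Q_\theta}\log E,$$

where $E$ ranges over all e-values for $\mathcal P_0$: nonnegative functions of the complete finite record whose null means are at most one. Put

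$$\sigma=a(1-a)\int s\,d\pi,\qquad \kappa=\sigma\theta^2/2 .$$

An oracle that knows $p$ uses the likelihood ratio and obtains $(1+O(\theta))\kappa T$, by (B.4). Thus $\mathcal G(\theta)/(\kappa T)$ is asymptotically the fraction of evidence that survives when opportunities are unknown.

## 4 THE OFFSETTING METHOD

### 4.1 METHOD OVERVIEW

The method keeps one net position per state. It opens positions when the state is likely to return and offsets them at later exposures. Any remaining position is valued at the least favorable point of an interval for the popularity. A small premium per state covers the possibility that the interval misses. Each update takes constant time.

### 4.2 EVIDENCE WITHOUT A REFERENCE PROBABILITY

At each exposure choose an $\mathcal H_t$-measurable stake $h_t\in[-1/2,1/2]$ and forecast $\hat p_t\in[0,1]$. Other events have stake zero. Require the positions

$$I_v(t)=\sum_{u\le t:\,O_u=v}h_u$$

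to satisfy $|I_v(t)|\le B$ for a constant $B\in(0,1)$.

Fix $k_0\in[1,\infty]$, write $\log_+x=\max\{\log x,0\}$, and set

$$r_k=\sqrt{\frac{2\log_+(k_0/k)}{k}},\qquad w_k=\min\{1,\ r_k+k^{-1/2}\}.$$

If state $v$ has had $k\ge1$ exposures with mean outcome $\bar Y_v$, let $J_v(t)=[\bar Y_v-r_k,\bar Y_v+r_k]\cap[0,1]$. With $n(t)$ the number of states seen, define

$$X(t)=\sum_{u\le t}\Big[\log\{1+h_u(Y_u-\hat p_u)\}+h_u\hat p_u\Big]-\sum_{v\text{ seen}}\ \max_{q\in J_v(t)}qI_v(t),$$

$$\log E(t)=(1-B)X(t)-\frac{31B\,n(t)}{\sqrt{k_0}} .\tag{3}$$

For $k_0=\infty$, the intervals are $[0,1]$ and the premium vanishes.

### 4.3 PREDICTABLE STAKES

Let $S_{v,k}\in\{0,1\}$ select exposures using only $\tau_{v,1},\dots,\tau_{v,k}$. Choose a stake size $\beta>0$ and an offset rate $\gamma\in(0,1]$ with $B=\beta/\gamma\le1/4$. Starting from $I_{v,0}=0$, use

$$I_{v,k}=S_{v,k}\big\{(1-\gamma)I_{v,k-1}+\beta(Z_{v,k}-a)\big\},\qquad h_{v,k}=I_{v,k}-I_{v,k-1}.\tag{4}$$

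Then $|I_{v,k}|\le B$ and $|h_{v,k}|\le2B$. An unselected exposure closes the position. The forecast is the state's mean previous outcome, initially $1/2$. Incorrect choices of $a$, $\beta$, or $S$ can reduce power but cannot affect validity.

### 4.4 REPORTING DISCOVERIES

Fix $\alpha\in(0,1)$ and $K$ slots. Each slot is registered at a stopping time, has evidence one until then, and runs its own process (3) afterward. A slot is null if, on an event determined at registration, (1) subsequently holds with a vector $p$ also determined by that history.

At each time, e-BH selects the largest set $\mathcal D$ whose members all have evidence at least $K/(\alpha|\mathcal D|)$ (Wang & Ramdas, 2022). Let $\mathcal U(t)$ be the union of the selections through time $t$.

## 5 THEORY

**Theorem 1 (Validity under every exposure mechanism).** *Under each law in $\mathcal P_0$, the process (3) is bounded above by a nonnegative $\mathcal F_t$-supermartingale starting at one. It is therefore an e-process.*

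**Corollary 2 (Retained discoveries).** *Under arbitrary dependence among slots, the false discovery proportion satisfies $\mathbb E\sup_t\mathrm{FDP}(\mathcal U(t))\le\alpha$.*

Appendix A gives the proofs. For the converse, call exposure $(v,k)$ *masked* if

$$\rho_{v,k}\ge8\theta\sqrt{\Lambda+k}.\tag{5}$$

**Theorem 3 (Exact masking).** *Let $Q'_\theta$ be defined like $Q_\theta$, with enrichment applied only at masked exposures. Then $Q'_\theta$ is a mixture of laws in $\mathcal P_0$. Consequently,*

$$\mathcal G(\theta)\le\mathcal I(\theta):=\frac{\kappa}{1-\theta}\,\mathbb E\#\{\text{unmasked exposures}\},\tag{6}$$

*and every level-$\alpha$ test of $\mathcal P_0$ has power at most $\alpha+\sqrt{\mathcal I(\theta)/2}$ under $Q_\theta$.*

If all exposures are masked, no test has power above its level, for any $n$. The proof in Appendix B explains each nomination effect by a small change in the posterior for the state's popularity. The possibility that the state disappears is then used to undo this change before the next exposure.

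For a selection rule $S$, write

$$S_v=\sum_{k\le N_v}S_{v,k},\qquad \mathsf S=\sum_v\mathbb ES_v,\qquad \mathsf L=\mathbb E\sum_v\sum_{k\le N_v}S_{v,k}\rho_{v,k}w_k .$$

Let $\mathsf R$ be the expected number of maximal runs of selected exposures, summed over states, and let $\bar n=\sum_v\mathbb P(N_v\ge1)$.

**Theorem 4 (Attainable evidence).** *Let $E$ be the final value of (3) with stakes (4), under $Q_\theta$.*

*(a) Take $\gamma=1$ and $\beta=\sigma\theta/8$, and select only exposures with $\rho_{v,k}w_k\le\beta$. Then*

$$\mathbb E\log E\ge2\beta^2\mathsf S-31\beta\bar n/\sqrt{k_0}.$$

*If also $31\bar n/\sqrt{k_0}\le\beta\mathsf S$ and every $S_v\le\theta^{-2}$, then*

$$\mathbb P\{\log E\le\beta^2\mathsf S/2\}\le152/(\beta^2\mathsf S).$$

*(b) Take $\beta=\theta$, $\gamma\in[4\theta,1]$, and any selection rule. For an absolute constant $C$,*

$$\mathbb E\log E\ge\kappa\mathsf S-C\left\{\theta^2\Big(\gamma+\frac\theta\gamma\Big)\mathsf S+\frac{\theta^2\mathsf R}{\gamma^2}+\frac\theta\gamma\Big(\mathsf L+\frac{\bar n}{\sqrt{k_0}}\Big)\right\}.\tag{7}$$

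Part (a) imposes no regularity on the design. Part (b) recovers the oracle constant $\kappa$ when selected exposures occur in long runs. Combining part (a) with Theorem 3 gives the main result.

**Theorem 5 (The churn law).** *Let $\mathcal N(x)$ be the expected number of exposures with $\rho_{v,k}/\sqrt k\le x$. There are constants $c,C>0$, depending only on $a$ and $\pi$, such that for every $n$, every exposure design, and every $\theta\in(0,1/4]$,*

$$c\,\theta^2\,\mathcal N\!\left(\frac{c\,\theta}{1+\sqrt{\log n}}\right)-\theta\ \le\ \mathcal G(\theta)\ \le\ \theta^2\,\mathcal N(C\theta).$$

*The lower bound is achieved by the e-process (3).*

Appendix C proves Theorems 4 and 5.

## 6 EXPOSURE DESIGNS

The following families have matching bounds without a logarithmic gap. In the first two, the timestamps are the first $N_v$ terms of a sequence independent of $N_v$. Throughout, $a$, $\pi$, and $\alpha$ are fixed, $\theta\to0$, and $n$ may vary arbitrarily. Appendix D gives the proofs.

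### 6.1 POWER-LAW LIFETIMES

**Corollary 6 (A new detection rate).** *Suppose $\mathbb P(N_v\ge k)=k^{-\zeta}$ for a fixed $\zeta>1$, so that $T\asymp n$. Then*

$$\mathcal G(\theta)\asymp n\,\theta^{(2\zeta+4)/3}.$$

*If this quantity tends to zero, every level-$\alpha$ test has power at most $\alpha+o(1)$. If its ratio to $\log(K/\alpha)$ tends to infinity, the offsetting method discovers the candidate with probability tending to one.*

For fixed $K$, the detection boundary is $\theta\asymp T^{-3/(2\zeta+4)}$. At $\zeta=2$ it is $T^{-3/8}$, compared with $T^{-1/2}$ under a known opportunity law. The usable destinations are those that reach an age of order $\theta^{-2/3}$. This is far below the $\theta^{-2}$ exposures needed to estimate one popularity to accuracy $\theta$.

### 6.2 CONSTANT CHURN

**Corollary 7 (When the opportunity law is unnecessary).** *Suppose $N_v$ is geometric on $\{1,2,\dots\}$ with mean $m$. Then*

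$$\frac{\mathcal G(\theta)}{\kappa T}\to1\quad\Longleftrightarrow\quad\theta m^{3/2}\to\infty .$$

*If $\theta m^{3/2}\to0$, the ratio tends to zero. In particular, for $\theta\asymp T^{-1/2}$, oracle efficiency is attainable if and only if $T/n^{3/2}\to\infty$.*

### 6.3 POISSON EXPOSURES

**Corollary 8 (Exact efficiency).** *Suppose each state's exposures form a Poisson process on $[0,1]$ with rate $\lambda=x\log(1/\theta)$, for a fixed $x>0$. Then*

$$\frac{\mathcal G(\theta)}{\kappa T}\to\max\Big\{0,\ 1-\frac1x\Big\}.$$

Here the approach of a state's last exposure can be foreseen, and logarithmically many exposures per state suffice for positive efficiency. Under constant churn it cannot be foreseen, and polynomially many are necessary.

## 7 DISCUSSION

The results give temporal graph models a second task. Besides nominating interactions, they should predict which destinations will return, because this determines where a bet is worthwhile. A platform can also create usable evidence by promising one further exposure of a destination. That promise makes churn zero without randomizing who is exposed.

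The scope has limits. Popularity must be constant within an opportunity state, so drift requires finer states and hence more churn. The null (1) is an equality, whereas GraphBet's null is directional. The optimality statements use independent states and tuning to the design and effect size, although validity requires neither. Finally, we do not determine whether the $\sqrt{\log n}$ factor in Theorem 5 can be removed for all designs.

## 8 CONCLUSION

Prospective discovery remains possible when both popularities and the exposure mechanism are unknown. Its limit is set by comparing the enrichment with $\rho/\sqrt k$. Below this scale, enrichment can be reproduced exactly by null laws. Above it, up to the stated logarithmic factor, offsetting bets extract evidence at the optimal order.

## A PROOFS OF VALIDITY AND FALSE DISCOVERY CONTROL

**Lemma 9.** *For i.i.d. $\mathrm{Ber}(p)$ outcomes with running means $\bar Y_k$, let $D=\sup_{k\ge1}(|\bar Y_k-p|-r_k)_+$. Then $\log\mathbb Ee^D\le31/\sqrt{k_0}$.*

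*Proof.* The case $k_0=\infty$ is immediate. Otherwise we use the maximal inequality of Hoeffding (1963):

$$\mathbb P\Big\{\max_{k\le M}k|\bar Y_k-p|\ge y\Big\}\le2e^{-2y^2/M}.$$

Apply it on each range $2^j\le k<2^{j+1}$, and put $y_j=2^{j+1}/k_0$. Since $r_k$ is nonincreasing, for $x>0$,

$$\mathbb P(D>x)\le\sum_{j\ge0}2e^{-2^j(r_{2^{j+1}}+x)^2}\le\sum_{j\ge0}2\min\{1,y_j\}e^{-2^jx^2}.$$

Integration gives

$$\mathbb ED\le\sqrt{\frac{2\pi}{k_0}}\sum_j\min\{y_j^{1/2},y_j^{-1/2}\}\le\sqrt{\frac{2\pi}{k_0}}\,\frac{2}{1-2^{-1/2}}\le\frac{18}{\sqrt{k_0}}.$$

As $D\in[0,1]$, we have $\log\mathbb Ee^D\le(e-1)\mathbb ED\le31/\sqrt{k_0}$. □

### A.1 PROOF OF THEOREM 1

Fix a null law with vector $p$, and define

$$W(t)=\prod_{\text{exposures }u\le t}\{1+h_u(Y_u-\hat p_u)\}\,e^{-h_u(p_{O_u}-\hat p_u)}.$$

Each factor is positive. Its conditional mean is $(1+x)e^{-x}\le1$, where $x=h_u(p_{O_u}-\hat p_u)$. Hence $W$ is a supermartingale.

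Let $d_v(t)$ be the distance from $p_v$ to $J_v(t)$. Then

$$X(t)-\log W(t)=\sum_{v\text{ seen}}\Big\{p_vI_v(t)-\max_{q\in J_v(t)}qI_v(t)\Big\}\le B\sum_{v\text{ seen}}d_v(t).\tag{A.1}$$

For a finite binary string $y$, let $g_v(y)$ be the mean of $e^D$ when $y$ is continued by i.i.d. $\mathrm{Ber}(p_v)$ outcomes, divided by the corresponding mean for the empty string. Then

$$g_v(y)=p_vg_v(y,1)+(1-p_v)g_v(y,0).$$

Let $M(t)$ be the product over $v$ of $g_v$ evaluated at that state's outcomes through time $t$. An event changes at most one factor, and $\mathcal H_t$ determines which. By (1), $M$ is a martingale starting at one. Every continuation of state $v$'s outcomes has $D\ge d_v(t)$, so Lemma 9 gives

$$\log M(t)\ge\sum_{v\text{ seen}}d_v(t)-31n(t)/\sqrt{k_0}.$$

Together with (A.1) and the weighted arithmetic–geometric mean inequality, this yields

$$E(t)\le W(t)^{1-B}M(t)^B\le(1-B)W(t)+BM(t).\qquad\square$$

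### A.2 PROOF OF COROLLARY 2

We follow GraphBet's first-entry argument. Let $t_j$ be the first time slot $j$ is selected. This is after its registration, because selection requires evidence above one. For $t\ge t_j$, the set $\mathcal U(t)$ contains the selection made at $t_j$, so $1/|\mathcal U(t)|\le\alpha E_j(t_j)/K$. Therefore

$$\sup_t\mathrm{FDP}(\mathcal U(t))\le\frac\alpha K\sum_{j=1}^K\mathbf 1\{j\text{ null},\ t_j<\infty\}E_j(t_j).$$

Apply Theorem 1 conditionally on the registration history. Optional sampling and Fatou's lemma show that each summand has mean at most one. □

## B PROOF OF EXACT MASKING

**Lemma 10 (Posterior spread).** *Suppose that under $\mu$, $\operatorname{logit}p$ has density $e^{-V}$, where $V\in C^2$, $V''\le b^2$, and $b\ge1$. If $p_*$ is the median of $\mu$, then*

$$\int s\,d\mu\le7b\int|p-p_*|\,d\mu .$$

*Proof.* Taylor's inequality at any $x$ gives

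$$1\ge e^{-V(x)}\int e^{-V'(x)y-b^2y^2/2}\,dy\ge e^{-V(x)}\sqrt{2\pi}/b.$$

The density is thus at most $b/2$. Put $x_*=\operatorname{logit}p_*$ and $r=1/(4b)$. The interval $|x-x_*|\le r$ has mass at most $1/4$.

In logit coordinates, $dp/dx=s$ and $|d\log s/dx|\le1$. Outside the interval we therefore have

$$|p-p_*|\ge(1-e^{-r})\max\{s(p),s(p_*)\}.$$

Let $A=(1-e^{-r})^{-1}\int|p-p_*|\,d\mu$. The integral of $s$ outside the interval is at most $A$, and $s(p_*)\le4A/3$. The integral inside is at most $e^rs(p_*)/4\le e^rA/3$. Finally, $r\le1/4$ gives $1-e^{-r}\ge7r/8$, and $(1+e^{1/4}/3)(32/7)<7$. □

### B.1 PROOF OF THEOREM 3

We attach a new latent popularity $\tilde p$ to a record drawn from $Q'_\theta$, such that the record is null given $\tilde p$. First consider one state and omit its index. Objects indexed by $k$ are defined on $\{N\ge k\}$.

**Step 1: The posterior under the alternative.** Let $\eta_k=\theta$ at a masked exposure and $\eta_k=0$ otherwise. This depends only on $\tau_1,\dots,\tau_k$. Write

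$$\epsilon_k=\eta_k(Z_k-a),\qquad f_k(p)=p+\epsilon_ks(p),\qquad \ell(q,y)=q^y(1-q)^{1-y}.$$

The posterior under $Q'_\theta$ before the $k$th outcome is $\pi_k$, where $\pi_1=\pi$ and

$$\pi_{k+1}(dp)=\frac{\ell(f_k(p),Y_k)\,\pi_k(dp)}{q_k(Y_k)},\qquad q_k(y)=\int\ell(f_k(p),y)\,\pi_k(dp).$$

We have $\ell(f_k(p),y)=\ell(p,y)u_y(p)$, with

$$u_1(p)=1+\epsilon_k(1-p),\qquad u_0(p)=1-\epsilon_kp,\qquad |u_y-1|\le\theta.\tag{B.1}$$

Differentiate in $x=\operatorname{logit}p$. Then $-\{\log\ell(p,y)\}''=s(p)\le1/4$. Also $u_y\ge3/4$ and $|u_y'|,|u_y''|\le1/16$, so $|(\log u_y)''|\le1/4$. Each outcome thus raises the curvature of the negative log density by at most $1/2$. Lemma 10 applies to $\pi_k$ with $b_k=\sqrt{\Lambda+k}$.

**Step 2: A null explanation of the next outcome.** Let $p_{*,k}$ be the median of $\pi_k$. Define

$$\varphi_k(p)=\epsilon_k\,\frac{\int s\,d\pi_k}{\int|p'-p_{*,k}|\,\pi_k(dp')}\,\operatorname{sign}(p-p_{*,k}),\qquad \nu_k=(1+\varphi_k)\pi_k .$$

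At a masked exposure, $|\varphi_k|\le7\theta b_k\le7\rho_k/8<1$. At an unmasked one, $\varphi_k=0$. Since $\int\varphi_k\,d\pi_k=0$, the measure $\nu_k$ is a probability measure. Its average over $Z_k$ is $\pi_k$, and

$$\int p\,\nu_k(dp)=\int\{p+\epsilon_ks(p)\}\,\pi_k(dp)=q_k(1).$$

Updating $\nu_k$ with the null likelihood therefore has the same normalizing constant as the update in Step 1:

$$\nu_k^+(dp)=\frac{\ell(p,Y_k)\,\nu_k(dp)}{q_k(Y_k)}.\tag{B.2}$$

**Step 3: Churn restores the original posterior.** At a masked exposure, (B.1) and (5) give

$$\frac{d\nu_k^+}{d\pi_{k+1}}=\frac{1+\varphi_k}{u_{Y_k}}\ge\frac{1-7\theta b_k}{1+\theta}\ge1-8\theta b_k\ge1-\rho_k .$$

Hence there is a probability measure $\mu_k$ with

$$\nu_k^+=\rho_k\mu_k+(1-\rho_k)\pi_{k+1}.\tag{B.3}$$

At an unmasked exposure, $\nu_k^+=\pi_{k+1}$, and (B.3) holds with $\mu_k=\pi_{k+1}$. Set $\mu_0=\pi$. Given the state's complete record, draw $\tilde p\sim\mu_N$. This does not change the law of the record.

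**Step 4: The record is null given $\tilde p$.** Let $\mathcal A_k$ contain the record before exposure $k$, whether that exposure occurs, and, if so, $(\tau_k,Z_k)$. Let $\mathcal A_k^+$ also contain $Y_k$. Along $\mathcal A_1,\mathcal A_1^+,\mathcal A_2,\dots$, consider the measure-valued process $\nu_1,\nu_1^+,\nu_2,\dots$, replaced by $\mu_N$ once termination is revealed.

This process is a martingale. Averaging (B.2) over $Y_k$ returns $\nu_k$. Given $\mathcal A_k^+$, termination has probability $\rho_k$, because the observed indicators and outcomes are independent of the future times given the past times. On continuation, averaging $\nu_{k+1}$ over $Z_{k+1}$ returns $\pi_{k+1}$. Equation (B.3) then returns $\nu_k^+$.

Evaluated on any Borel set, the martingale is bounded and eventually equals the value of $\mu_N$. It is therefore the conditional law of $\tilde p$. By (B.2), for Borel $A$,

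$$\mathbb P(Y_k=y,\ \tilde p\in A\mid\mathcal A_k)=\int_A\ell(p,y)\,\nu_k(dp).$$

Thus $\mathbb P(Y_k=1\mid\mathcal A_k,\tilde p)=\tilde p$.

Perform the construction independently for all states. The last identity remains true after conditioning also on every other state's complete record and latent popularity. This conditioning determines the position of exposure $(v,k)$ in the merged stream and everything observed before its outcome. The tower property gives

$$\mathbb P(Y_t=1\mid\mathcal H_t,\tilde p_1,\dots,\tilde p_n)=\tilde p_{O_t}.$$

For almost every latent vector, the conditional law of the record thus belongs to $\mathcal P_0$. Hence $Q'_\theta$ is a mixture of null laws.

**Step 5: The remaining information.** For $|\epsilon|\le\theta$ and $q$ between $p$ and $p+\epsilon s(p)$, we have $|s(q)-s(p)|\le\theta s(p)$. The second derivative of $q\mapsto\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))$ is $1/s(q)$. Therefore

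$$\frac{\epsilon^2s(p)}{2(1+\theta)}\le\mathrm{KL}\big(\mathrm{Ber}(p+\epsilon s(p))\,\|\,\mathrm{Ber}(p)\big)\le\frac{\epsilon^2s(p)}{2(1-\theta)}.\tag{B.4}$$

Given the original popularities, times, and indicators, $Q_\theta$ and $Q'_\theta$ are product laws that differ only at unmasked exposures. Data processing and (B.4) give $\mathrm{KL}(Q_\theta\|Q'_\theta)\le\mathcal I(\theta)$.

Every e-value has mean at most one under $Q'_\theta$, so Jensen's inequality gives

$$\mathbb E_{Q_\theta}\log E\le\mathrm{KL}(Q_\theta\|Q'_\theta)+\log\mathbb E_{Q'_\theta}E\le\mathcal I(\theta).$$

Every level-$\alpha$ test rejects with probability at most $\alpha$ under $Q'_\theta$. Pinsker's inequality proves the power bound. □

## C PROOFS OF THE EVIDENCE BOUNDS

### C.1 PROOF OF THEOREM 4

Write the final value of $X$ as $\sum_vX_v$, and put $\xi_k=Y_k-\hat p_k$. Omitting the state index on the right, a seen state contributes

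$$X_v=\sum_kh_k(Y_k-p)+\sum_k\{\log(1+h_k\xi_k)-h_k\xi_k\}-\max_{q\in J}(q-p)I_N.\tag{C.1}$$

Condition on $p$ and all exposure times. The pairs $(Z_k,Y_k)$ are then i.i.d., with $Y_k\sim\mathrm{Ber}(p)$ marginally. By (4), $h_k$ is $S_k\beta(Z_k-a)$ plus a function of earlier pairs. Consequently,

$$\mathbb E[h_k(Y_k-p)\mid p,\text{ times},\text{ earlier pairs}]=S_k\beta\theta a(1-a)s(p).\tag{C.2}$$

Summed over states, the first term of (C.1) has mean $\beta\theta\sigma\mathsf S$.

The maximum in (C.1) is at most

$$\Delta_v=BS_N\min\{1,\ r_N+|\bar Y_N-p|\},$$

where $\Delta_v=0$ for an unseen state. Its conditional mean is at most $BS_Nw_N$. Splitting according to the value of $N$ gives

$$\sum_v\mathbb E\Delta_v\le B\mathsf L.\tag{C.3}$$

**Part (a).** Here $B=\beta$, $\mathsf L\le\beta\mathsf S$, and $\sum_kh_k^2\le4\sum_kI_k^2\le4\beta^2S_v$. Since $\log(1+x)-x\ge-x^2$ for $|x|\le1/2$,

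$$X_v\ge X'_v:=\sum_kh_k(Y_k-p)-4\beta^2S_v-\Delta_v .$$

Using $\theta\sigma=8\beta$, we obtain $\sum_v\mathbb EX'_v\ge3\beta^2\mathsf S$. Equation (3) and $\beta\le1/512$ prove the expectation bound.

For the probability bound, (C.2) gives

$$X'_v=M_v+\{\beta\theta a(1-a)s(p_v)-4\beta^2\}S_v-\Delta_v,$$

where $M_v$ is a martingale sum with $\mathbb EM_v^2\le4\beta^2\mathbb ES_v$. The square of the middle term is at most $\beta^2\theta^2S_v^2\le\beta^2S_v$. Also $\Delta_v^2\le\beta\Delta_v$. Hence

$$\sum_v\mathbb E(X'_v)^2\le3(4+1+1)\beta^2\mathsf S=18\beta^2\mathsf S.$$

The premiums $P_v=31\beta\mathbf 1\{N_v\ge1\}/\sqrt{k_0}$ lie in $[0,1]$ and have total mean at most $\beta^2\mathsf S$. Thus $\log E$ is bounded below by $\sum_v\{(1-\beta)X'_v-P_v\}$. This is a sum of independent variables with mean at least $\beta^2\mathsf S$ and variance at most $38\beta^2\mathsf S$. Chebyshev's inequality completes part (a).

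**Part (b).** For $|x|\le2B\le1/2$,

$$\log(1+x)-x\ge-\frac{x^2}{2(1-|x|)}\ge-\frac{1+4B}{2}x^2.$$

Continue to condition on $p$ and the times. Given also the earlier pairs and $Z_k$, the mean of $Y_k$ is within $\theta s(p)$ of $p$. Expanding the square shows that the conditional mean of $\xi_k^2$ is at most $s(p)+\theta+(p-\hat p_k)^2$. Moreover, $\mathbb E(p-\hat p_k)^2\le1/k$.

Recursion (4) gives $\mathbb EI_k^2\le\theta^2a(1-a)/\gamma$. At a selected exposure, $h_k=\theta(Z_k-a)-\gamma I_{k-1}$, so

$$|h_k|\le2\theta,\qquad \mathbb Eh_k^2\le\theta^2a(1-a)(1+\gamma).$$

It follows that

$$\mathbb Eh_k^2\xi_k^2\le\theta^2\{a(1-a)s(p)+\gamma+\theta+4/k\}.$$

The sum of $1/k$ over a state's selected exposures is at most $\gamma S_v+\gamma^{-1}\mathbf 1\{S_v>0\}$. An unselected exposure has a nonzero stake only immediately after a selected run, and then $h_k^2\le\theta^2/\gamma^2$. Averaging over $p$ and the times gives

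$$\mathbb E\sum_{v,k}h_{v,k}^2\xi_{v,k}^2\le\theta^2\{(\sigma+5\gamma+\theta)\mathsf S+5\mathsf R/\gamma^2\}.$$

Together with (C.1)–(C.3), this yields

$$\mathbb EX\ge\sigma\theta^2\mathsf S-\frac{1+4B}{2}\theta^2\{(\sigma+5\gamma+\theta)\mathsf S+5\mathsf R/\gamma^2\}-B\mathsf L .$$

Substitution into (3), with $B=\theta/\gamma$, proves (7). □

### C.2 PROOF OF THEOREM 5

An unmasked exposure satisfies $\rho_{v,k}/\sqrt k\le8\sqrt{1+\Lambda}\,\theta$, and $\kappa/(1-\theta)\le\theta^2$. Equation (6) gives the upper bound.

For the lower bound take $k_0=n^2$, so that $w_k\le2(1+\sqrt{\log n})/\sqrt k$. Apply Theorem 4(a), selecting exactly the exposures with

$$\frac{\rho_{v,k}}{\sqrt k}\le\frac{\beta}{2(1+\sqrt{\log n})}.$$

The premium is at most $31\beta\le\theta$. The final evidence is an e-value by Theorem 1 and Fatou's lemma. The claim follows with $c=\sigma^2/32$. □

## D PROOFS FOR THE EXPOSURE DESIGNS

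### D.1 PROOF OF COROLLARY 6

The churn probability is $\rho_k=1-\{k/(k+1)\}^\zeta$, which lies in $[1/(2k),\zeta/k]$. An unmasked exposure must therefore have $k\ge c\theta^{-2/3}$. Hence

$$\mathcal I(\theta)\le\theta^2n\sum_{k\ge c\theta^{-2/3}}k^{-\zeta}=O\big(n\theta^{(2\zeta+4)/3}\big).$$

Theorem 3 gives both negative conclusions.

For attainability, put $k_0=\lceil(A/\theta)^{2/3}\rceil$ for a large constant $A$. Discard the first $k_0$ exposures of each state and renumber the rest. This predictable filtering preserves (1) and produces another exposure design. Select the retained indices $k_0<k\le2k_0$. At these indices $r_k=0$, and

$$\rho w_k\le\zeta k_0^{-3/2},\qquad \bar n\le nk_0^{-\zeta},\qquad \mathsf S\ge nk_0(3k_0)^{-\zeta},\qquad S_v\le k_0 .$$

Since $k_0^{-3/2}\le\theta/A$, a sufficiently large $A$ ensures $\rho w_k\le\beta$ and $31\bar n/\sqrt{k_0}\le\beta\mathsf S$. For small $\theta$, also $k_0\le\theta^{-2}$. Theorem 4(a) gives

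$$\mathbb E\log E\ge\beta^2\mathsf S\ge c'n\theta^{(2\zeta+4)/3}.$$

Under the stated divergence condition, its probability bound gives $E\ge K/\alpha$ with probability tending to one. This guarantees selection by e-BH. □

### D.2 PROOF OF COROLLARY 7

Here $\rho_k=1/m$ and $T=nm$. Suppose $\theta m^{3/2}$ is bounded along a subsequence. Along it, $\theta m\to0$. Exposures with $k\le(8\theta m)^{-2}-\Lambda$ are masked, and the integer part of this cutoff is eventually at least $(8\theta m)^{-2}/2$. The expected number of exposures with index above an integer $j$ is $T(1-1/m)^j$. By (6),

$$\frac{\mathcal G(\theta)}{\kappa T}\le\frac1{1-\theta}\exp\Big\{-\frac1{128\,\theta^2m^3}\Big\}.$$

This proves necessity and the zero-efficiency statement.

Conversely, suppose $\theta m^{3/2}\to\infty$, so that $m\to\infty$. Select every exposure and take $k_0=m$. Then $\mathsf S=T$, $\mathsf R=\bar n=n$, and

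$$\mathsf L=n\,\mathbb Ew_N\le n\Big\{\frac1m\sum_{k\le m}(r_k+k^{-1/2})+m^{-1/2}\Big\}=O(n/\sqrt m),$$

because $\int_0^1\sqrt{\log(1/u)/u}\,du<\infty$. The error in (7), divided by $\kappa T$, is

$$O\Big(\gamma+\frac\theta\gamma+\frac1{m\gamma^2}+\frac1{\gamma\theta m^{3/2}}\Big).$$

It vanishes if $\gamma\to0$ sufficiently slowly. Equation (6) supplies the matching upper bound. Finally, $\theta\asymp T^{-1/2}$ gives $\theta m^{3/2}\asymp T/n^{3/2}$. □

### D.3 PROOF OF COROLLARY 8

Put $L=\log(1/\theta)$. An exposure at time $\tau$ has churn probability $e^{-\lambda(1-\tau)}$. If it is unmasked and has index $k\le\lambda^2$, then

$$\lambda(1-\tau)>L-\log\big(8\sqrt{\Lambda+\lambda^2}\big).$$

The expected number of such exposures per state is at most $(\lambda-L)_++O(\log\lambda)$. The expected number with $k>\lambda^2$ is at most $\mathbb EN^2/\lambda^2=O(1)$. Equation (6) gives the upper bound.

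For $x\le1$, the e-value $E=1$ attains the limit. For $x>1$, take $k_0=\infty$ and select the exposures with $\lambda(1-\tau)\ge L$. Then $\mathsf S=n(\lambda-L)$ and $\mathsf R\le n$. A state's last exposure is selected only if the final interval of length $L/\lambda$ contains no exposure, so $\mathsf L\le ne^{-L}=n\theta$. With $\gamma=\lambda^{-1/3}$, the error in (7) is $o(\theta^2n\lambda)$. Dividing by $\kappa T=\kappa n\lambda$ proves the claim. □
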